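# The expected least adjustment in some inverse linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an inverse LP problem an estimated cost vector is changed by the least amount, in the $l_1$ norm, that makes observed solutions optimal. We ask how large this adjustment is on average. We assume that the observed solutions are optimal for the true costs, that different coefficients are independent, and that each estimate has the same distribution as its true value.

For any number of bounded LP problems sharing one cost vector, the expected least adjustment is at most twice the expected total distance of the estimates from their one-at-a-time cost ranges. If the vertices are integral, it is at most twice the expected total optimality gap. Both bounds hold with the exactly known coefficients kept fixed. In particular, explaining several observed assignments together costs on average at most twice the sum of the separate adjustments, although the worst-case ratio is exponential. The constant 2 is best possible. We also treat a restricted inverse assignment problem and examine how far the assumption of equal distributions can be relaxed.

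*Keywords:* Inverse problem; Linear programming; Assignment problem; Minimum cost flow; Cost ranging; Error bound; Random costs

*AMS classification:* 90C05, 90C27, 90C31, 60E15

## 1. Introduction

An inverse optimization problem starts from an estimate $c$ of the costs and a solution $x^0$ that has been observed to be optimal. It asks for the nearest cost vector under which $x^0$ is optimal. In [16], Zhang and Liu solved this problem in the $l_1$ norm for LP, minimum cost flow and assignment problems. Their Theorem 4.3 implies that, for an assignment problem, the least adjustment equals the optimality gap $cx^0-\min cx$; see also [1, 3].

This identity is lost in two situations that their paper suggests. First, some coefficients may have to stay fixed. In the example of [16] the gap is 12, but the least adjustment is 21 when the costs on $x^0$ are fixed. Second, optimal solutions may have been observed in several cases, all of which must be explained by one vector. For an $m\times m$ cost matrix, the ratio of the least adjustment to the total gap can reach $m-1$ in the first situation and $2^{m-2}$ in the second (Section 4).

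Such examples use a carefully chosen estimate. In applications the observed solutions are optimal for a true cost vector $c^*$, and $c$ differs from $c^*$ through many separate errors. *How much do fixed coefficients and additional cases cost on average?*

We show that they cost at most a factor of 2, for assignment problems and for all other 0–1 problems. The assumptions are that the pairs $(c_j^*,c_j)$ are independent and integrable, and that $c_j$ and $c_j^*$ have the same distribution. The errors need not be small, and no densities are required. The result follows from a bound for general LP problems in terms of the usual cost ranges of sensitivity analysis. Some assumption on the distributions is needed: the bounds fail when $c$ is $c^*$ plus independent noise, but a version survives when such a measurement is replaced by a conditional mean.

In [10], Hoffman bounded the distance to a polyhedron by a multiple of the constraint violation. This bounds the least adjustment by a multiple of the total gap, which is a standard loss in inverse optimization [4]. By the example just mentioned, the multiple can be exponentially large. Cost ranges are valid for one change at a time, and the 100% rule [7] extends them only to simultaneous changes that are suitably small.

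In [8], Fatemi et al. take the cases to be random and bound the error of predicting a new case. In [9], Friedlander takes the costs to be random and bounds from below the distance from a cost vector to the boundary of its own optimality cone; see also [2]. We bound from above the distance to that cone from an estimate that may lie outside it. We know of no earlier bound of this kind that is independent of the dimension, the constraints and the number of cases.

Our proof combines two known ideas. One is to vary a single cost with the others fixed, as in the isolation lemma [2, 14]. The other is to couple distributions one coordinate at a time, as in Knothe [11] and Marton [12]. Conditioning random costs on the optimal solution was used by Dyer, Frieze and McDiarmid [5], and related transport estimates in terms of Gaussian width are due to Eldan [6].

Section 2 proves the bound for general LP problems, and Section 3 applies it to integer and minimum cost flow problems. Section 4 compares the worst case with the average for assignment problems and shows that 2 cannot be improved. Section 5 treats the restricted problem of [16]. Section 6 considers estimates with other distributions.

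## 2. General inverse LP problems with random costs

Let $X^1,\dots,X^K$ be fixed nonempty finite subsets of $\mathbb R^n$. The $k$th *case* is the problem $\min\{zx\mid x\in X^k\}$ with cost vector $z$. For an LP problem with a bounded feasible region, $X^k$ is the set of vertices.

Throughout, ties are broken by a fixed linear order on each $X^k$. Let $x^k(z)$ be the first optimal solution in this order, and put
$$s(z)=x^1(z)+\dots+x^K(z).$$
The observed solutions are $x^k(c^*)$, $k=1,\dots,K$. When $K=1$ we write $x^0$ for the observed solution.

The true costs $c^*$ and the estimate $c$ are random. We use the following assumptions.

**(A)** The pairs $(c_j^*,c_j)$, $j=1,\dots,n$, are independent and integrable.

**(B)** For each $j$, $c_j^*$ and $c_j$ have the same distribution $\mu_j$.

The dependence within a pair is arbitrary. For example, (A) and (B) hold when the coefficients follow independent integrable stationary processes and $c$ records their values at an earlier date. They also hold when $c$ and $c^*$ are two independent copies of a fixed vector perturbed by independent integrable errors.

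Call $j$ *exact* if $c_j=c_j^*$ almost surely. With $\|\cdot\|$ the $l_1$ norm, define
$$\mathcal F_k=\{\tilde c\mid \tilde c\,x^k(c^*)\le \tilde c\,x\ \text{ for all }x\in X^k\},\qquad \mathcal F=\bigcap_k\mathcal F_k,$$
$$D=\min\{\|\tilde c-c\|\mid \tilde c\in\mathcal F,\ \tilde c_j=c_j\text{ for all exact }j\},\tag{2.1}$$
$$D_k=\min\{\|\tilde c-c\|\mid\tilde c\in\mathcal F_k\}.\tag{2.2}$$
Thus $D_k$ is the value of the ordinary inverse problem of [16] for case $k$ alone, and $D$ is the value of the joint, restricted problem. The latter is almost surely feasible, since $c^*$ meets its constraints.

When $j$ is understood, $z[t]$ denotes $z$ with its $j$th entry replaced by $t$. The *cost range* of coefficient $j$ and the *excess* of its estimate are
$$J_j=\{t\mid c^*[t]\in\mathcal F\},\qquad \rho_j=\operatorname{dist}(c_j,J_j).$$
So $\rho_j$ is the correction that $c_j$ would need if it were the only wrong coefficient. In a single instance the excesses do not control $D$. For $X^1=\{(0,0),(1,1)\}$, $c^*=(1,1)$ and $c=(-1,-1)$, both excesses vanish and $D=2$.

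**Lemma 2.1.** *Fix $z$ and $j$.*

(a) *The function $t\mapsto s_j(z[t])$ is nonincreasing, and its level sets partition $\mathbb R$ into finitely many intervals.*

(b) *Each $x^k(z[t])$ is constant on each level set.*

(c) *The closure of the level set containing $z_j$ is the set $J$ of all $t$ such that $x^k(z)$ is optimal for $z[t]$ for every $k$.*

**Proof.** Let $t<t'$, $u=x^k(z[t])$ and $v=x^k(z[t'])$. Adding the inequalities $z[t](v-u)\ge0$ and $z[t'](u-v)\ge0$ gives $(t'-t)(u_j-v_j)\ge0$. This proves (a).

If $s_j(z[t])=s_j(z[t'])$, then $u_j=v_j$ for every $k$, and both inequalities are equalities. Hence $u$ and $v$ are optimal for both cost vectors, and the rule for ties gives $u=v$. This proves (b).

The set $J$ is a closed interval, and by (b) it contains the level set of $z_j$. If $J=\{z_j\}$ we are done. Otherwise let $t$ be interior to $J$, and let $v\in X^k$ be optimal for $z[t]$. The affine function $t'\mapsto z[t'](v-x^k(z))$ is nonnegative on $J$ and zero at $t$, so it vanishes identically. Thus $v$ is also optimal for $z$ and cannot precede $x^k(z)$. It follows that $x^k(z[t])=x^k(z)$, which proves (c). $\square$

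The factor 2 comes from the next lemma.

**Lemma 2.2.** *Let $a,b$ be integrable random variables with the same distribution $\mu$. Partition $\mathbb R$ into finitely many intervals, and let $I(a)$ be the one containing $a$. Let $\omega$ be uniform on $(0,1)$ and independent of $(a,b)$. There is a function $\tilde b$ of $(a,b,\omega)$ such that*

(a) *$\tilde b\in I(a)$ almost surely, and $\tilde b$ has distribution $\mu$;*

(b) *$E|\tilde b-b|\le 2E\operatorname{dist}(b,I(a))$;*

(c) *almost surely, $\tilde b\ge b$ if $I(a)$ is unbounded above, and $\tilde b\le b$ if $I(a)$ is unbounded below.*

**Proof.** For each interval $I$ of the partition put
$$F_I(t)=P(a\in I,\ b\le t),\qquad M_I(t)=\mu(I\cap(-\infty,t]).$$
Both functions increase from $0$ to $\mu(I)$. On the event $a\in I$ we use the usual quantile coupling:
$$W=(1-\omega)F_I(b-)+\omega F_I(b),\qquad \tilde b=M_I^{-1}(W),\tag{2.3}$$
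where $M_I^{-1}(w)=\inf\{t\mid M_I(t)\ge w\}$. Given $a\in I$, the variable $W$ is uniform on $(0,\mu(I))$ and $b=F_I^{-1}(W)$ almost surely. Hence $\tilde b$ has conditional distribution $\mu(\cdot\mid I)$, which proves (a). Moreover,
$$E|\tilde b-b|=\sum_I\int_0^{\mu(I)}|F_I^{-1}-M_I^{-1}|\,dw=\sum_I\int_{\mathbb R}|F_I-M_I|\,dt.\tag{2.4}$$

If $t$ lies below $I$, then $|F_I(t)-M_I(t)|=P(a\in I,\ b\le t)$. If $t$ lies above $I$, it equals $P(a\in I,\ b>t)$. Therefore
$$\sum_I\int_{\mathbb R\setminus I}|F_I-M_I|\,dt=E\operatorname{dist}(b,I(a)).\tag{2.5}$$
Since $b$ has distribution $\mu$, we have $\sum_I(F_I(t)-M_I(t))=0$ for every $t$. So the term of the one interval containing $t$ is, in absolute value, at most the sum of the absolute values of the other terms. Thus (2.4) is at most twice (2.5), which proves (b).

Suppose $I$ is unbounded above. For $t\in I$,
$$\mu(I)-F_I(t)=P(a\in I,\ b>t)\le\mu((t,\infty))=\mu(I)-M_I(t),$$
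while $M_I(t)=0$ for $t\notin I$. Hence $F_I\ge M_I$ everywhere, and $\tilde b\ge b$. If $I$ is unbounded below, then $F_I(t)\le\mu((-\infty,t])=M_I(t)$ for $t\in I$, while $M_I(t)=\mu(I)$ for $t\notin I$. Hence $F_I\le M_I$, and $\tilde b\le b$. $\square$

We now construct an adjusted vector. The construction uses $c^*$ and serves only to bound $D$. Problem (2.1) itself is solved without knowing $c^*$.

*Step 1:* Put $z^0=c^*$. Take independent uniform variables $\omega_1,\dots,\omega_n$, independent of $(c^*,c)$.

*Step 2:* For $j=1,\dots,n$, apply (2.3) to $(a,b,\omega)=(c_j^*,c_j,\omega_j)$ and to the level sets of $t\mapsto s_j(z^{j-1}[t])$. Call the result $\tilde c_j$. Obtain $z^j$ from $z^{j-1}$ by replacing its $j$th entry by $\tilde c_j$.

*Step 3:* Put $\tilde c=z^n$.

The level sets are Borel jointly in $t$ and the other entries. So, by Fubini's theorem, formula (2.3) is measurable in those entries as well.

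**Theorem 2.3.** *Under (A) and (B), the vector $\tilde c$ belongs to $\mathcal F$ almost surely, has the same distribution as $c$, and satisfies*
$$E|\tilde c_j-c_j|\le2E\rho_j,\qquad j=1,\dots,n.\tag{2.6}$$
*Consequently $ED\le2\sum_jE\rho_j$.*

**Proof.** Write $T_i=(c_i^*,c_i,\omega_i)$. We claim that, for each $j$, the objects
$$\tilde c_1,\dots,\tilde c_j,\ T_{j+1},\dots,T_n$$
are independent and each $\tilde c_i$ has distribution $\mu_i$.

For $j=0$ this follows from (A). Assume it for $j-1$, and put
$$Y=(\tilde c_1,\dots,\tilde c_{j-1},T_{j+1},\dots,T_n).$$
The partition used for coefficient $j$ is a function of $Y$, and $T_j$ is independent of $Y$. We may therefore apply Lemma 2.2 conditionally on $Y$. By part (a), the conditional distribution of $\tilde c_j$ is $\mu_j$, whatever the value of $Y$. Hence $\tilde c_j$ is independent of $Y$, and the claim follows. For $j=n$ it says that $\tilde c$ is distributed as $c$.

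Since $\tilde c_j$ and $c_j^*$ lie in the same level set, Lemma 2.1(b) gives $x^k(z^j)=x^k(z^{j-1})$. Thus $x^k(\tilde c)=x^k(c^*)$ for all $k$, and $\tilde c\in\mathcal F$.

The claim also shows that
$$(z^{j-1},c_j)\ \text{ has the same distribution as }\ (c^*,c_j).\tag{2.7}$$
By Lemma 2.2(b), $E|\tilde c_j-c_j|$ is at most twice the expected distance from $c_j$ to the level set containing $c_j^*$. By (2.7) and Lemma 2.1(c), that expected distance is $E\rho_j$. This proves (2.6).

If $j$ is exact, then $\rho_j=0$ and so $\tilde c_j=c_j$ almost surely. Therefore $\tilde c$ is feasible in (2.1). $\square$

Because $\tilde c$ is distributed as $c$, the bound on $ED$ remains valid if we add to (2.1) any fixed Borel restriction that $c$ satisfies almost surely. Examples are nonnegativity, upper bounds and integrality of the costs.

## 3. Inverse integer and minimum cost flow problems

Let
$$G=\sum_k\Big(c\,x^k(c^*)-\min_{x\in X^k}cx\Big)=c\,s(c^*)-c\,s(c)$$
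be the total optimality gap of the observed solutions. It is found by solving each case once with the costs $c$. Under (A) and (B) the vectors $c$ and $c^*$ have the same distribution, so
$$EG=E[(c-c^*)s(c^*)]=\sum_jE[(c_j-c_j^*)s_j(c^*)].\tag{3.1}$$

**Lemma 3.1.** *If $a,b$ are integrable and have the same distribution, and $f$ is bounded and nonincreasing, then*
$$E[(b-a)f(a)]=E\int_{\min(a,b)}^{\max(a,b)}|f(t)-f(a)|\,dt\ \ge0.$$

**Proof.** Let $\Phi(t)=\int_0^tf$. By monotonicity the integral on the right equals
$$\int_a^b(f(a)-f(t))\,dt=(b-a)f(a)-\Phi(b)+\Phi(a).$$
Now use $E\Phi(a)=E\Phi(b)$. $\square$

**Theorem 3.2.** *Assume (A) and (B), and let every $X^k$ consist of integer points. Then*
$$ED\le2\sum_jE\rho_j\le2EG.$$
*If $K=1$ and $X^1\subseteq\{0,1\}^n$, then $\sum_jE\rho_j=EG$.*

**Proof.** Fix $j$ and condition on $c_i^*$, $i\ne j$. Apply Lemma 3.1 with $(a,b)=(c_j^*,c_j)$ and $f(t)=s_j(c^*[t])$. As $f$ is integer valued, the integrand is $0$ on the level set of $a$ and at least $1$ outside it. By Lemma 2.1(c) the integral is at least $\rho_j$, with equality if $f$ takes only the values 0 and 1. Sum over $j$, and use (3.1) and Theorem 2.3. $\square$

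**Corollary 3.3.** *Under the assumptions of Theorem 3.2, suppose that $|x_j-x'_j|\le\Delta$ for all $j$, all $k$ and all $x,x'\in X^k$. Then*
$$ED\le2\Delta\sum_kED_k.$$

**Proof.** For $z\in\mathcal F_k$ and $x\in X^k$,
$$c\,(x^k(c^*)-x)\le(c-z)(x^k(c^*)-x)\le\Delta\|c-z\|.$$
Hence $G\le\Delta\sum_kD_k$. $\square$

For minimum cost flow problems with integer supplies and finite integer bounds $l\le x\le u$, we can take $\Delta$ to be the largest difference $u_{ij}-l_{ij}$. Each $D_k$ is then computed from the circulation problem (3.4) of [16]. We do not know whether the factor $\Delta$ can be removed for flows. Theorem 2.3 holds for any finite capacities.

For 0–1 problems $\Delta=1$. This includes unit capacity flows, spanning trees and travelling salesman problems. For a single such problem there is also a tail bound.

**Theorem 3.4.** *Assume (A) and (B). Let $K=1$ and $X^1\subseteq\{0,1\}^n$, and let each $\mu_j$ be supported on an interval of length $d_j$, not all zero. Then $D\ge G$, and for $t>0$,*
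$$P(D>2G+t)\le2\exp\Big(-\frac{t^2}{2\sum_jd_j^2}\Big).$$

**Proof.** The proof of Corollary 3.3 gives $G\le D_1\le D$. Put $H(z)=\min\{z(2x-\mathbf 1)\mid x\in X^1\}$. By Lemma 2.2(c), $\tilde c_j\le c_j$ when $x_j^0=1$, and $\tilde c_j\ge c_j$ when $x^0_j=0$. Since $x^0$ is optimal for $\tilde c$,
$$D\le\|c-\tilde c\|=(c-\tilde c)(2x^0-\mathbf 1)=2G+H(c)-H(\tilde c).$$
Changing coordinate $j$ within its interval changes $H$ by at most $d_j$. The vectors $c$ and $\tilde c$ have the same product distribution. By the bounded differences inequality [13], each of the events $H(c)>EH(c)+t/2$ and $H(\tilde c)<EH(c)-t/2$ has probability at most $\exp(-2(t/2)^2/\sum_jd_j^2)$. $\square$

## 4. Inverse assignment problems: worst case and average

In this section the costs form a matrix. A case is an assignment problem on some of its rows and columns, with a given set of permitted entries. By Theorem 4.3 of [16] and LP duality, $D_k$ is the optimality gap of case $k$, so $G=\sum_kD_k$.

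We begin with two deterministic examples.

**Example 4.1.** In an $m\times m$ matrix let $c^*$ be $0$ on the diagonal and $1$ elsewhere, so that $x^0$ is the identity. Let $c_{1j}=-1$ for $j\ge2$, and let all other entries of $c$ be $0$. Then $G=1$. The diagonal is exact. Each transposition $(1\ j)$ therefore requires $c_{1j}+c_{j1}$ to rise by at least 1, and $D=m-1$.

**Example 4.2.** Number the rows and columns $0,\dots,m-1$, and for a matrix $z$ put
$$\hat z_{ij}=z_{ij}+z_{00}-z_{i0}-z_{0j}.$$
Consider the inequality $z_{11}+z_{00}\le z_{10}+z_{01}$ and, for $1\le i\le m-2$, the inequalities
$$\begin{aligned}
z_{i,i+1}+z_{0i}&\le z_{ii}+z_{0,i+1},\\
z_{i+1,i}+z_{i0}&\le z_{ii}+z_{i+1,0},\\
z_{i+1,i+1}+z_{i0}+z_{0i}&\le z_{i,i+1}+z_{i+1,i}+z_{00}.
\end{aligned}$$
The entries in each inequality define a case with exactly two assignments, one on each side. The inequalities are equivalent to
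$$\hat z_{11}\le0,\qquad \hat z_{i,i+1}\le\hat z_{ii},\qquad \hat z_{i+1,i}\le\hat z_{ii},\qquad \hat z_{i+1,i+1}\le\hat z_{i,i+1}+\hat z_{i+1,i}.$$
For $i\ge1$ take
$$c^*_{ii}=-5^i,\qquad c^*_{i,i+1}=c^*_{i+1,i}=-2\cdot5^i,\qquad c_{ii}=c_{i,i+1}=c_{i+1,i}=2^{i-1},$$
with all other entries zero. The matrix $c^*$ satisfies every inequality strictly, so the left-hand assignments are the observed ones. The estimate $c$ violates only the first inequality, and by 1. Thus $\sum_kD_k=1$.

By induction, every $z\in\mathcal F$ has $\hat z_{m-1,m-1}\le0$, whereas $\hat c_{m-1,m-1}=2^{m-2}$. Hence $\|z-c\|\ge2^{m-2}$, even if every entry may be adjusted.

Under (A) and (B) both effects are bounded on average.

**Theorem 4.3.** *Under (A) and (B), any collection of assignment problems satisfies*
$$ED\le2\sum_kED_k.$$
*The constant 2 cannot be reduced in either of the following situations:*

(a) *there is one case, and the exact coefficients are fixed;*

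(b) *there are several cases, and every coefficient may be adjusted.*

**Proof.** The inequality is Corollary 3.3 with $\Delta=1$.

(a) Let $L\ge2$ and $\varepsilon>0$. Form a directed graph from two closed routes whose only common node is $h$. Each route has nodes $h=v_0,v_1,\dots,v_L=h$ and $w_1,\dots,w_L$, and arcs
$$(v_{i-1},v_i),\quad(v_{i-1},w_i),\quad(w_i,v_i),\qquad i=1,\dots,L.$$
Call the arcs $(v_{i-1},w_i)$ *items*. Add a loop at every node except $h$.

Give the matrix one row and one column for each node, and permit the entries that are arcs. An assignment is then a cover of the nodes by disjoint cycles. It consists of one route, with an arbitrary subset of that route's items, and loops at the unvisited nodes.

For each item let $c_j^*$ and $c_j$ be independent and uniform on $\{-1,\varepsilon\}$, independently over the items. All other arcs have the exact cost 0. On each route, each of the four values of $(c_j^*,c_j)$ occurs $L/4+O(\sqrt L)$ times. Here and below the error terms are bounded in expected absolute value.

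On its route, $x^0$ takes precisely the items with $c_j^*=-1$. We compare it with two assignments:

- $x'$ uses the same route and takes the items with $c_j^*=-1$ or $c_j=-1$;
- $x''$ uses the other route and takes the items with $c_j=-1$.

We have $cx^0=(\varepsilon-1)L/4+O(\sqrt L)$. The least $c$-cost on either route is $-L/2+O(\sqrt L)$. So both $G$ and $c(x^0-x'')$ equal $(1+\varepsilon)L/4+O(\sqrt L)$, while $c(x^0-x')=L/4+O(\sqrt L)$.

Put $y=(x'-x^0)+(x''-x^0)$. If $c+\theta\in\mathcal F$, then $(c+\theta)y\ge0$, and so
$$\theta y\ge-cy=(2+\varepsilon)L/4+O(\sqrt L).\tag{4.1}$$
The vectors $x'-x^0$ and $x''-x^0$ involve disjoint sets of items, so $|y_j|\le1$ for every item. If only items may be adjusted, then $\theta y\le\|\theta\|$. Therefore
$$\liminf_{L\to\infty}\frac{ED}{EG}\ge\frac{2+\varepsilon}{1+\varepsilon},$$
and the right-hand side tends to 2 as $\varepsilon\to0$.

(b) Keep the case above. An arc common to $x'$ and $x''$ is a loop, and every loop of $x'$ belongs to $x^0$. Hence $-2\le y_j\le1$ for all arcs.

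For each arc $(p,q)$ that is not an item, add a new row $p'$ and a new column $q'$, with exact zero costs. Add the $2\times2$ case on rows $p,p'$ and columns $q,q'$, and break its tie in favour of $\{(p,q'),(p',q)\}$. This case has gap zero, so $G$ is unchanged. It imposes
$$-\theta_{pq}\le|\theta_{pq'}|+|\theta_{p'q}|+|\theta_{p'q'}|.$$
Consequently
$$\theta_{pq}y_{pq}\le|\theta_{pq}|+\max(-\theta_{pq},0)\le|\theta_{pq}|+|\theta_{pq'}|+|\theta_{p'q}|+|\theta_{p'q'}|.$$
Different arcs use different new entries. So $\theta y\le\|\theta\|$ holds with no restriction on $\theta$, and (4.1) gives the same lower bound on the ratio. $\square$

It follows that the constant 2 is also best possible in Theorems 2.3 and 3.2.

For a single assignment problem under (A) and (B), Theorem 3.2 gives the exact formula
$$ED_1=\sum_jE\rho_j.$$
In other words, the expected value of the inverse assignment problem is the sum of the expected corrections that the errors would require one at a time.

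## 5. The restricted problem with known costs on the observed assignment

In Section 5 of [16] the fixed coefficients are those on $x^0$, so they depend on the observation. This restriction arises naturally when using an assignment reveals the true costs of its entries. We then replace those estimates by their true values and keep them fixed.

More generally, let every $X^k$ consist of nonnegative integer points. Call $j$ *used* if $s_j(c^*)>0$. Put $\bar c_j=c_j^*$ for used $j$, and $\bar c_j=c_j$ otherwise. Define
$$R=\min\{\|\theta\|\mid \bar c+\theta\in\mathcal F,\ \theta\ge0,\ \theta_j=0\text{ for all used }j\}.$$
For one assignment problem this is problem (5.1) of [16] with the costs $\bar c$. The change from $c$ to $\bar c$ is not counted in $R$, and $G$ still denotes the gap under $c$. In Example 4.1 we have $\bar c=c$ and $R=(m-1)G$.

**Theorem 5.1.** *Assume (A) and (B), and let every $X^k$ consist of nonnegative integer points. Then $ER\le EG$. In particular, $ER\le ED_1$ for one assignment problem.*

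**Proof.** We modify Step 2 of Section 2. For coefficient $j$, condition on $Y$ as in the proof of Theorem 2.3, and write
$$a=c_j^*,\qquad b=c_j,\qquad f(t)=s_j(z^{j-1}[t]),\qquad I_0=\{t\mid f(t)=0\}.$$
As $f$ is nonnegative and nonincreasing, $I_0$ is empty or unbounded above. Use (2.3) when $a\in I_0$, and put $\tilde c_j=a$ otherwise.

Given $a\in I$, where $I$ is any level set, $\tilde c_j$ still has distribution $\mu_j(\cdot\mid I)$. So Lemma 2.2(a) remains true. The proof of Theorem 2.3 then shows that (2.7) holds and that $x^k(z^j)=x^k(c^*)$ for all $j$ and $k$. In particular, $a\in I_0$ precisely when $j$ is not used. By Lemma 2.2(c), $\theta=\tilde c-\bar c$ is feasible in the definition of $R$.

Conditionally on $Y$,
$$E\theta_j=E[(a-b)\mathbf 1_{\{a\in I_0\}}]=E[(b-a)\min(f(a),1)]\le E[(b-a)f(a)].$$
The first equality holds because $\tilde c_j$ and $a$ have the same distribution given $a\in I_0$. The second uses $Ea=Eb$ and the integrality of $f$. The inequality is Lemma 3.1 applied to $\max(f-1,0)$. Now average over $Y$, use (2.7), and sum over $j$. By (3.1) the result is $E\|\theta\|\le EG$. $\square$

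**Example 5.2.** In a $2\times2$ problem let $(c_{11}^*,c_{11})$ be $(-1,\varepsilon)$ or $(\varepsilon,-1)$, each with probability $1/2$. Let the other costs be exactly 0. In the first event $R=0$ and $G=\varepsilon$. In the second, $R=G=1$. So $ER/EG=1/(1+\varepsilon)$, and the constant 1 in Theorem 5.1 is best possible.

## 6. Estimates with other distributions

Write $b\preceq a$ if $E\varphi(b)\le E\varphi(a)$ for every convex function $\varphi$. For integrable variables this is equivalent to
$$E(t-b)^+\le E(t-a)^+\quad\text{and}\quad E(b-t)^+\le E(a-t)^+\qquad\text{for all }t.\tag{6.1}$$
Strassen's theorem [15] states that $b\preceq a$ if and only if, on an enlarged probability space, there is a variable $b'$ distributed as $a$ with $E[b'\mid b]=b$. By Jensen's inequality, $c_j\preceq c_j^*$ whenever $c_j$ is a conditional mean of $c_j^*$.

**Theorem 6.1.** *Assume (A), let $c_j\preceq c_j^*$ for all $j$, and let every $X^k$ consist of integer points. Then*
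$$ED\le2E[(c-c^*)s(c^*)].\tag{6.2}$$

**Proof.** Generate $c'_j$ from $c_j$ by Strassen's theorem, using fresh independent randomness for each $j$. For exact $j$ take $c_j'=c_j$. Then $(c^*,c')$ satisfies (A) and (B), and $E[c'\mid c^*,c]=c$.

Let $\tilde c$ be the vector of Theorem 2.3 for $(c^*,c')$, and put $z=E[\tilde c\mid c^*,c]$. The cone $\mathcal F$ is closed, convex and determined by $c^*$, so $z\in\mathcal F$. Also $z_j=c_j$ for exact $j$. By Jensen's inequality, (2.6), Theorem 3.2 and (3.1),
$$E\|z-c\|\le E\|\tilde c-c'\|\le2E[(c'-c^*)s(c^*)]=2E[(c-c^*)s(c^*)].\qquad\square$$

For normal measurements this again gives a bound in terms of the gap.

**Corollary 6.2.** *Let every $X^k$ consist of integer points. Let the $c_j^*$ be independent normal variables, each measured with an independent normal error, and let $c_j$ be the conditional mean of $c_j^*$ given its measurement. Suppose that the correlation $\beta_j$ of $c_j^*$ with its measurement is at least $\beta>0$ for all $j$. Then*
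$$ED\le2(1+1/\beta)\,EG.$$

**Proof.** Write $c_j^*=\alpha_j+\sigma_j\xi_j$ and $c_j=\alpha_j+\beta_j\sigma_j\eta_j$, where $\xi_j,\eta_j$ are standard normal with correlation $\beta_j$. Put $\lambda_j=-\sigma_jE[\xi_js_j(c^*)]$. By Lemma 2.1(a), $\lambda_j\ge0$. Since $E[\eta_j\mid c^*]=\beta_j\xi_j$,
$$E[(c-c^*)s(c^*)]=\sum_j(1-\beta_j^2)\lambda_j.$$
The vector $c'$ with entries $\alpha_j+\sigma_j\eta_j$ is distributed as $c^*$. Hence
$$EG\ge E[c\,s(c^*)-c\,s(c')]=\sum_j(\beta_j-\beta_j^2)\lambda_j.$$
Now use $1-\beta_j^2=(1+1/\beta_j)(\beta_j-\beta_j^2)$ and (6.2). $\square$

Finally, the condition $c_j\preceq c_j^*$ is necessary in the following sense.

**Theorem 6.3.** *Let $(a,b)$ be an integrable pair with $b\not\preceq a$, and let $C>0$. There is a problem with $K=1$ and $X^1\subseteq\{0,\pm1\}^n$, satisfying (A), in which each pair $(c_j^*,c_j)$ is either distributed as $(a,b)$ or exact and constant, and*
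$$ED_1>C\Big(EG+\sum_jE\rho_j+\big|E[(c-c^*)x^0]\big|\Big).$$

**Proof.** One of the inequalities (6.1) fails. By changing the signs of the random costs and of their variables if necessary, we may assume it is the first. Choose $t$, $\tau$ and $\gamma,\delta>0$ with
$$E(t-a)^+<\tau-\gamma,\qquad E(t-b)^+=\tau+\delta.$$
Fix an integer $q>C$. Take $q$ blocks, each with $L$ binary variables whose cost pairs are distributed as $(a,b)$. Each of these variables has a twin, constrained to equal it, with exact cost $-t$. Each block also has a binary opening variable with exact cost $L\tau$. At most one block may be open, and all variables of a closed block are zero.

Under costs $z$, the best solution that opens a given block costs $L\tau-\sum_j(t-z_j)^+$, where $j$ runs over the $L$ random coefficients of the block. Let $\Omega$ be the event that under $c^*$ this cost is at least $\gamma L$ for every block. As $L\to\infty$, the law of large numbers gives $P(\Omega)\to1$. It also shows that under $c$ the best cost in each block is $-\delta L+o(L)$ in mean.

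On $\Omega$ we have $x^0=0$. The best solutions of the $q$ blocks under $c$ have disjoint supports, and each must be given a nonnegative cost. Thus $ED_1\ge q\delta L-o(L)$.

Also, on $\Omega$, $G=\delta L+o(L)$ in mean and $(c-c^*)x^0=0$. The range of each random coefficient contains $[t-\gamma L,\infty)$. So $\Omega$ contributes at most $qL\,E(t-\gamma L-b)^+=o(L)$ to $\sum_jE\rho_j$.

Outside $\Omega$, each of $G$, $\sum_j\rho_j$ and $|(c-c^*)x^0|$ is at most $\|c-c^*\|$. Since $\|c-c^*\|/L$ converges in mean, the complement of $\Omega$ contributes $o(L)$. The expression in parentheses in the theorem is therefore $\delta L+o(L)$. As $q>C$, the inequality holds for large $L$. $\square$

Theorem 6.3 applies to $b=a+e$, where $e$ is a nondegenerate, integrable, mean-zero error independent of $a$. Indeed, $a\preceq b$ and the two distributions differ, so $b\not\preceq a$. For such raw measurements, none of our bounds by $\sum_jE\rho_j$ or $EG$ holds with a constant independent of the problem. Replacing each measurement by the conditional mean of its coefficient restores (6.2).
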